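\documentclass{amsart}
\usepackage[margin=.8in]{geometry}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\conv}{conv}

\title{Causal Channels with No Semidefinite Description}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Suppose that a treatment and an outcome, each with $n$ values, share a latent confounder with $k$ values.
The sharp bounds on linear causal queries are determined by the convex hull of the interventional distributions compatible with the data.
Shu showed that this hull is a polytope when the observed channel is perfect, and proposed second order cone and semidefinite relaxations for the general case.
We show that an arbitrarily small amount of noise can make every such relaxation inexact.
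Assume that the observed channel has positive entries and a small error rate, and that the treatment probabilities decay at a sufficiently fast geometric rate.
Then the hull is not second order cone representable for $2\le k\le n-2$, and it is not the projection of any spectrahedron for $6\le k\le n-5$.
These assumptions hold on a nonempty open set of observed distributions.
We also show that, for some perfect channels with a binary confounder, the polytope has no linear or semidefinite description of polynomial size.
\end{abstract}
\maketitle

\section{Introduction}
This paper asks whether conic optimization can give an exact account of what an observational study says about causal effects, when the confounder is known to have few values.

\subsection{Model and Overview of Results}
We work in the model of Shu \cite{shu}.
A treatment $X$ and an outcome $Z$ take $n$ values each, and both are influenced by a latent variable $U$ with $k$ values.
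We see the joint distribution $\pi$ of $X$ and $Z$, and $I_\pi$ denotes the set of interventional distributions that could accompany it.
Sharp bounds on linear functions of the interventional distribution are determined by $K_\pi=\conv(I_\pi)$.

Shu proves that $K_\pi$ is a polytope when $Z=X$ in the observed data.
For nearly perfect channels he gives some valid inequalities but no full description.
He also observes that optimizing over $I_\pi$ is a bipartite bilinear program, so that it has second order cone and semidefinite relaxations.
One could hope that a strong enough relaxation describes $K_\pi$ exactly, at least when the noise and the confounder are small.

We prove three lower bounds against this hope.
The first is a short reduction: with $k=2$, perfect channels encode all stable set polytopes, so their descriptions can be very large.
The other two are our main results.
They apply to every nearly perfect channel with positive entries whose treatment probabilities decay fast enough.
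For these channels no second order cone program describes $K_\pi$ when $2\le k\le n-2$, and no semidefinite program of any size describes it when $6\le k\le n-5$.
Thus eleven treatments and six latent values already suffice.

The idea is to pass to a face of $K_\pi$ on which the common treatments reveal the distribution of $U$.
Each rare treatment then contributes one continuous parameter, namely the way it is divided between two latent values.
We magnify these parameters at very different rates, and construct valid inequalities which converge to a chosen quadratic polynomial.
A conic description of $K_\pi$ would force this polynomial to have a sum of squares decomposition which it does not have.
Most of the work lies in showing that the inequalities hold on the whole face, and not only near the point being magnified.

\subsection{Layout}
Section \ref{sec:setup} reviews earlier work and fixes notation, and section \ref{sec:results} states the results.
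Section \ref{sec:geometry} constructs the face used in all three proofs, and section \ref{sec:perfect} treats perfect channels.
Section \ref{sec:sos} proves the sum of squares criterion, which is applied in sections \ref{sec:soc} and \ref{sec:sdp}.

\section{Background and Setup}\label{sec:setup}

\subsection{Background}
Sum of squares relaxations were applied to hidden variable models by Ver Steeg and Galstyan \cite{vsg}, and Duarte et al.\ \cite{duarte} compute causal bounds by polynomial programming.
Restrictions on the number of latent values are studied in \cite{zws,jz}, and restrictions on the entropy of the confounder in \cite{jwk}.
The complexity of sharp bounds in instrumental variable models, where the feasible set is a polytope, is studied in \cite{bbak}.
We know of no earlier result which excludes an exact conic description of $K_\pi$.

On the optimization side, the convex hull of a single bipartite bilinear equation over a box is second order cone representable \cite{dsw}, as is the hull of a single quadratic equation over a polytope \cite{sd}.
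Fawzi \cite{fawzi1} showed that the $3\times3$ positive semidefinite cone is not second order cone representable.
Scheiderer \cite{scheiderer} found the first convex semialgebraic sets with no semidefinite description.
Later examples include separable quantum states \cite{fawzi2} and copositive matrices of order at least five \cite{bkt}.
Our criterion in section \ref{sec:sos} adapts the methods of these papers.
Their examples come with large spaces of nonnegative polynomials.
In our setting the corresponding functions have to be built from a few prescribed rational functions, whose coefficients are restricted in sign.

\subsection{Causal Models}
Let $X$ and $Z$ take values in a set $\Omega$ with $n$ elements, and let $U$ take values in $\Gamma=\{1,\dots,k\}$.
We call the values of $X$ \textbf{treatments} and those of $U$ \textbf{states}.
A \textbf{model} consists of a joint distribution $\mu_{x,u}$ of $(X,U)$ and conditional distributions $\nu_{z,x,u}$ of $Z$ given $(X,U)$.
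Write $\mu_u=\sum_x\mu_{x,u}$.
The \textbf{observed} and \textbf{interventional} distributions of the model are
\[
\pi_{x,z}=\sum_u\mu_{x,u}\nu_{z,x,u},\qquad \zeta_{x,z}=\sum_u\mu_u\nu_{z,x,u}.
\]
Throughout, $\pi$ is fixed and all models have observed distribution $\pi$.
The set of their interventional distributions is $I_\pi$.
Both $I_\pi$ and $K_\pi=\conv(I_\pi)$ are compact.

For $E\subseteq\Omega$ we write $\pi(x,E)=\sum_{z\in E}\pi_{x,z}$ and $\zeta_x(E)=\sum_{z\in E}\zeta_{x,z}$, and we put $\pi_x=\pi(x,\Omega)$.
The channel $\pi$ is \textbf{$\epsilon$-perfect} if $\pi_{x,x}\ge(1-\epsilon)\pi_x$ for all $x$, and \textbf{perfect} if this holds with $\epsilon=0$.
For a real number $a$, let $a_+=\max(a,0)$ and $a_-=\max(-a,0)$.

\subsection{Lifts}
A \textbf{$D$-lift} of a convex set $K$ is a representation
\[
K=\{\zeta:\text{ there is }y\text{ with }A_1(\zeta,y)\succeq0,\dots,A_N(\zeta,y)\succeq0\},
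\]
where the $A_l$ are real symmetric matrices of order at most $D$ which depend affinely on $(\zeta,y)$.
The number of matrices and the dimension of $y$ are finite but otherwise arbitrary.
A set is a \textbf{spectrahedral shadow} if it has a $D$-lift for some $D$.
It is \textbf{second order cone representable} exactly when it has a $2$-lift (see \cite{fawzi1}).
Intersecting with an affine subspace preserves the existence of a $D$-lift.

\section{Results in Detail}\label{sec:results}

\subsection{Perfect Channels}
For a perfect channel $K_\pi$ is a polytope \cite{shu}, so the only question is the size of its description.

\begin{theorem}\label{thm:perfect}
Let $G$ be a graph with $N$ vertices, $M$ edges and no isolated vertex.
There is a perfect channel $\pi$ with $n=N+M+2$ such that, for $k=2$, the stable set polytope of $G$ is an affine image of a face of $K_\pi$.
\end{theorem}

There are graphs of bounded degree whose stable set polytopes have linear extension complexity $2^{\Omega(N/\log N)}$ \cite{gjw}.
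A recent preprint \cite{bi} gives graphs of bounded degree for which both the linear and the semidefinite extension complexity are $2^{\Omega(N)}$.
Passing to faces and affine images does not increase these quantities.
Hence the same bounds, with $n$ in place of $N$, hold for the corresponding polytopes $K_\pi$.

\subsection{$\epsilon$-Perfect Channels}
Say that $\pi$ is \textbf{$R$-graded} if
\begin{enumerate}
\item it is $(1/R)$-perfect and all of its entries are positive, and
\item the treatments can be listed so that each is at least $R$ times as likely as all later treatments together.
\end{enumerate}
The $R$-graded distributions contain a nonempty open subset of the simplex.
For an example, take $\Omega=\{1,\dots,n\}$, let $\pi_x$ be proportional to $(2R)^{-x}$, and pass $X$ through the symmetric channel with any error probability $0<\epsilon\le1/R$.

\begin{theorem}\label{thm:soc}
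There is an absolute constant $R$ such that, if $\pi$ is $R$-graded and $2\le k\le n-2$, then $K_\pi$ is not second order cone representable.
\end{theorem}

\begin{theorem}\label{thm:sdp}
There is an absolute constant $R$ such that, if $\pi$ is $R$-graded and $6\le k\le n-5$, then $K_\pi$ is not a spectrahedral shadow.
\end{theorem}

In the example, with $n=11$ and $k=6$, the set $K_\pi$ is therefore a polytope at $\epsilon=0$ and has no semidefinite description for any $0<\epsilon\le 1/R$.

To put this in terms of causal bounds, take any semidefinite relaxation of $I_\pi$ whose constraints do not depend on the objective, such as any fixed level of the moment hierarchy.
Under the assumptions of theorem \ref{thm:sdp}, the relaxation contains a point outside $K_\pi$.
Separating this point from $K_\pi$ gives a linear causal query on which the relaxation is not sharp.

The range of $k$ in theorem \ref{thm:soc} is best possible, except perhaps for the single value $k=n-1$.
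Indeed, $I_\pi$ is a point when $k=1$.
When $k\ge n$ one can take $U=X$ (compare \cite{ilse}), and $I_\pi$ is the polytope cut out by $\zeta_{x,z}\ge\pi_{x,z}$.
We do not decide whether $K_\pi$ is always a spectrahedral shadow when $2\le k\le5$, or when $X$ is uniform.
Our results concern exact descriptions and do not rule out good approximations.

\section{Geometry of Interventional Distributions}\label{sec:geometry}
Our lower bounds on coordinates of $\zeta$ come from the following case of weak duality for the $\mu$-linear program of \cite{shu}.

\begin{lemma}\label{lem:dual}
For every model, every $x\in\Omega$, every $E\subseteq\Omega$ and every $\lambda\ge0$,
\[
\zeta_x(E)\ge\lambda\pi(x,E)-\sum_u(\lambda\mu_{x,u}-\mu_u)_+ .
\]
\end{lemma}
\begin{proof}
We have $\lambda\pi(x,E)-\zeta_x(E)=\sum_u(\lambda\mu_{x,u}-\mu_u)\sum_{z\in E}\nu_{z,x,u}$, and the inner sum lies in $[0,1]$.
\end{proof}

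\subsection{Anchors}
Let $k\ge2$, and let $x_1,\dots,x_k$ be distinct treatments with $\pi_{x_u,x_u}>0$, which we call \textbf{anchors}.
Put $m_u=\pi_{x_u}$ and $\rho=1-\sum_um_u$, and assume that $\rho\le\min_um_u$.
Define the linear functions
\[
w_u=w_u(\zeta)=m_u\,\zeta_{x_u,x_u}/\pi_{x_u,x_u}.
\]
Their sum is a diagonal functional in the sense of \cite{shu}, and we need its minimizers.

\begin{lemma}\label{lem:anchor}
Every model satisfies $\sum_uw_u\ge1$.
If equality holds then, after relabeling the states, $\mu_{x_u,u}=m_u$ and $w_u=\mu_u$ for all $u$.
Conversely, equality holds if $\mu_{x_u,u}=m_u$ and $\nu_{x_u,x_u,v}=0$ for all $u$ and all $v\ne u$.
\end{lemma}
\begin{proof}
Let $q_u$ be the maximum of $\mu_{x_u,v}/\mu_v$ over states of positive probability, attained at $v(u)$.
Lemma \ref{lem:dual} with $\lambda=1/q_u$ gives $w_u\ge m_u/q_u\ge m_u$.

Suppose that $v(u)=v(u')$ for some $u\ne u'$.
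Then $q_u+q_{u'}\le1$, so $w_u+w_{u'}\ge(\sqrt{m_u}+\sqrt{m_{u'}})^2$ by Cauchy--Schwarz.
The whole sum is then at least $1-\rho+2\sqrt{m_um_{u'}}>1$.

Otherwise we may relabel so that $v(u)=u$.
Then $w_u\ge\mu_um_u/\mu_{x_u,u}\ge\mu_u$, which gives the inequality and the equality conditions.
The converse follows from the definition of $\zeta$.
\end{proof}

Call a model \textbf{anchored} if it attains equality and is labeled as in the lemma.
The face
\[
F=K_\pi\cap\Big\{\sum_uw_u=1\Big\}
\]
is the convex hull of the interventional distributions of anchored models.
The anchored models form a compact set, and in each of them $w_u=\mu_u\in[m_u,m_u+\rho]$.

\subsection{Sorted Models}\label{sec:sorted}
Now let $\pi$ be $R$-graded, with $R$ large and $n\ge4$.
We take the $k$ most likely treatments as anchors, numbered so that $m_1<\dots<m_k$.
The other treatments are $y_1,y_2,\dots$, with probabilities $p_1>p_2>\cdots$.
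Thus
\begin{equation}\label{eq:graded}
m_{u+1}\ge Rm_u,\qquad \rho\le m_1/R,\qquad \sum_{j>i}p_j\le p_i/R .
\end{equation}
For each $i$ choose events $\{y_i\}=E_i^-\subsetneq E_i^0\subsetneq E_i^+\subsetneq\Omega$.
Let $\theta_i^-<\theta_i<\theta_i^+$ be their masses under $\pi(y_i,\cdot)$, and let $b_i=p_i-\theta_i$.
Then $\theta_i^+<p_i$ and $0<b_i\le p_i/R$.

Suppose that $y_i$ has mass $a\in(0,p_i)$ in state $u$ and mass $p_i-a$ in state $u+1$.
List the outcomes so that the three events are initial segments.
Assign the first $a$ units of the measure $\pi(y_i,\cdot)$ to state $u$ and the rest to state $u+1$, and in all other states let $y_i$ produce the last outcome.
We then say that $y_i$ is \textbf{sorted}.
If $E$ is one of the three events and $\varphi=\pi(y_i,E)$, then
\begin{equation}\label{eq:sorted}
\zeta_{y_i}(E)=
\begin{cases}
\varphi\,\mu_u/a&\text{if }\varphi\le a,\\[2pt]
\mu_u+\dfrac{\varphi-a}{p_i-a}\,\mu_{u+1}&\text{if }\varphi\ge a.
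\end{cases}
\end{equation}
In the models that we construct, the anchors are set up as in the last sentence of lemma \ref{lem:anchor}.
Any entries of $\nu$ not otherwise determined are fixed arbitrarily.

\section{Perfect Channels}\label{sec:perfect}
We use the standard encoding of stable sets by subset sums, as in \cite{at,pv}.

\begin{proof}[Proof (of theorem \ref{thm:perfect})]
Number the edges $1,\dots,M$, and create one item for each edge and each vertex.
Edge $j$ has weight $4^j$, and a vertex has the total weight of the edges containing it.
Let $B=\sum_j4^j$, so that the weights sum to $3B$.
No carries occur in base $4$, so a set of items has weight $B$ exactly when it consists of a stable set together with the edges which that set does not meet.

Let $\pi$ be the perfect channel with two anchors of probability $1/3$, and with one treatment for each item, whose probability is its weight divided by $9B$.
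In any model, $\nu_{x,x,u}=1$ whenever $\mu_{x,u}>0$.
In an anchored model this gives $\pi_x\zeta_{x,x}\ge\sum_u\mu_{x,u}w_u$.
Equality holds exactly when $x$ occurs in only one state $u$ and $\zeta_{x,x}=w_u$.
Summing over the items,
\[
\sum_{x\text{ item}}\pi_x\zeta_{x,x}\ \ge\ w_1(w_1-\tfrac13)+(1-w_1)(\tfrac23-w_1).
\]
The right side is strictly convex in $w_1$.
Replacing it by its tangent at $w_1=4/9$ gives a linear inequality valid on $F$.
It is tight exactly when each item occurs in only one state, the items in state $1$ have weight $B$, and $\zeta_{x,x}$ equals $4/9$ for those items and $5/9$ for the others.
Every set of weight $B$ arises in this way, by taking $\nu_{x,x,u}=0$ wherever $\mu_{x,u}=0$.
Hence $\zeta\mapsto(5-9\zeta_{x,x})_{x\text{ vertex}}$ maps this face of $F$, which is a face of $K_\pi$, onto the stable set polytope.
\end{proof}

\section{Lifts and Sums of Squares}\label{sec:sos}
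The passage from lifts to sums of squares is due to Gouveia, Parrilo and Thomas \cite{gpt} and Scheiderer \cite{scheiderer}; we phrase it with semialgebraic functions, as in \cite{fawzi2}.
The use of rational exponents as an obstruction is due to Bodirsky, Kummer and Thom \cite{bkt}.
We need a version which allows limits and keeps track of the block size, so we give a proof.
The facts about semialgebraic sets that we use are in \cite{bcr}.

A \textbf{generalized polynomial} is a finite linear combination of monomials $s^\alpha$ with $\alpha\in\Q^r$, viewed as a function on $(0,\infty)^r$.
A \textbf{scale} is a sequence $\delta=\delta(T)\in(0,\infty)^r$, tending to zero as $T\to\infty$, such that $\delta^\alpha$ tends to $0$ or to $\infty$ for each nonzero $\alpha\in\Q^r$.
We write $\delta s=(\delta_1s_1,\dots,\delta_rs_r)$.

\begin{lemma}\label{lem:criterion}
Let $K$ have a $D$-lift, let $\zeta:(0,t_0)^r\to K$ be semialgebraic, let $\delta$ be a scale, and let $f:(0,\infty)^r\to\R$.
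Suppose that for each $\gamma>0$ there are affine functions $\Phi_T$, nonnegative on $K$ for large $T$, such that
\[
\Phi_T(\zeta(\delta s))\longrightarrow f(s)+\gamma\qquad\text{for all }s\in(0,\infty)^r.
\]
Then $f$ is a sum of squares of generalized polynomials with at most $D$ terms each.
\end{lemma}
\begin{proof}
\emph{Step 1: spaces of square roots.}
Restrict the lift to the affine hull of its feasible set.
The kernel of $A_l$ at a relative interior point lies in the kernel of $A_l$ at every feasible point, and hence at every point of the affine hull.
After removing these kernels we may assume that the lift is strictly feasible.
By semidefinite duality, an affine function $\Phi\ge0$ on $K$ then has the form $\beta+\sum_l\operatorname{tr}(B_lA_l)$, with $\beta\ge0$ and $B_l\succeq0$.

Choose a feasible $y(t)$ above $\zeta(t)$ semialgebraically.
We have $\operatorname{tr}(B_lA_l)=\sum_cc^\top B_lc$, where $c$ runs over the columns of $A_l(\zeta(t),y(t))^{1/2}$.
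Take the span of the entries of each column, and also the space of constants.
This gives finitely many spaces $V_j$ of semialgebraic functions, of dimension at most $D$ and independent of $\Phi$, such that $\Phi(\zeta(t))$ is a sum of squares of elements of $\bigcup_jV_j$.

\emph{Step 2: leading terms.}
Say that a property of $t$ holds \emph{eventually} if, for every $s$, it holds at $t=\delta s$ for all large $T$.
A nonzero polynomial has one monomial which dominates at $\delta s$, and this monomial does not depend on $s$.
Hence every semialgebraic property either holds eventually or fails eventually.

Let $v$ be a semialgebraic function which is not eventually zero.
It satisfies a nontrivial identity $\sum_lP_l(t)v^l=0$ with polynomial coefficients.
Eventually two fixed terms are the largest two in absolute value, and their ratio is bounded above and below.
So for some $\alpha\in\Q^r$, the quotient $|v|/t^\alpha$ eventually lies between two positive constants.
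Each property $v/t^\alpha>c$ is semialgebraic, so $v/t^\alpha$ has a nonzero limit along $\delta s$ which does not depend on $s$.
After multiplying $v$ by a constant,
\[
v(\delta s)/\delta^\alpha\longrightarrow s^\alpha .
\]
Call $\alpha$ the exponent of $v$.

Functions with different exponents are linearly independent, so at most $D$ exponents occur in $V_j$.
Choose one normalized function for each.
These span $V_j$ modulo the subspace of eventually zero functions, since cancelling a leading term leaves a function which is eventually zero or of strictly smaller order.

\emph{Step 3: the limit.}
For each $s$ and all large $T$ we can now write
\[
\Phi_T(\zeta(\delta s))=\sum_jv_{j,T}(s)^\top Q_{j,T}\,v_{j,T}(s).
\]
Here $Q_{j,T}\succeq0$ does not depend on $s$, and $v_{j,T}(s)$ converges to a vector $v_j(s)$ of at most $D$ distinct monomials.
Evaluating at finitely many points $s$ at which the vectors $v_j(s)$ span, we see that each $Q_{j,T}$ is bounded.
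A convergent subsequence gives $f+\gamma=\sum_jv_j^\top Q_jv_j$ with $Q_j\succeq0$.
The $v_j$ do not depend on $\gamma$, so the same compactness argument lets us send $\gamma$ to $0$.
\end{proof}

\section{Second Order Cone Lifts}\label{sec:soc}
Let $\pi$ be $R$-graded and $2\le k\le n-2$.
We work on the face $F'$ of $F$ where $w_u=m_u$ for all $u\ge3$.
In this section, all models are anchored models with $\zeta\in F'$, so the $y_i$ occur only in states $1$ and $2$.

Let $a_i=\mu_{y_i,1}$ for $i=1,2$, and let $\iota=\sum_{j>2}\mu_{y_j,1}$.
With $m=m_1$ and $W_0=m_2+\rho$, the first two states have probabilities
\[
w=w_1=m+a_1+a_2+\iota,\qquad W=w_2=W_0-a_1-a_2-\iota .
\]
The \textbf{base point} is $(a_1,a_2,\iota)=(\theta_1,\theta_2,0)$, and $w^*,W^*$ are the values of $w,W$ there.

Put $E_1'=E_1^0$ and $E_2'=E_2^+$.
To a coefficient vector $(c_0,L,c_1,c_2,d_1,d_2)$ we associate an affine function of $\zeta$ and a rational function of $(a_1,a_2,\iota)$:
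\begin{align*}
\Phi&=c_0+L(w-m)+\sum_{i=1}^2\left(c_i\frac{\zeta_{y_i}(E_i^-)}{\theta_i^-}+d_i\frac{\zeta_{y_i}(E_i')-w-W}{p_i-\pi(y_i,E_i')}\right),\\
\Psi&=c_0+L(w-m)+\sum_{i=1}^2\left(\frac{c_iw}{a_i}-\frac{d_iW}{p_i-a_i}\right).
\end{align*}
By \eqref{eq:sorted}, $\Phi=\Psi$ near the base point when $y_1,y_2$ are sorted and $a_1\le\theta_1$.

For an arbitrary model with $a_i\ge p_i/10$, apply lemma \ref{lem:dual} with $\lambda=w/a_i$ and, if $a_i<p_i$, with $\lambda=W/(p_i-a_i)$.
As $W\ge10w$, an event $E$ of mass $\varphi=\pi(y_i,E)$ satisfies
\begin{equation}\label{eq:two}
\zeta_{y_i}(E)\ge\frac{\varphi w}{a_i},\qquad \zeta_{y_i}(E)\ge w+\frac{\varphi-a_i}{p_i-a_i}W .
\end{equation}
The first bound minus the second is $(a_i-\varphi)\big(W/(p_i-a_i)-w/a_i\big)$.
So there is $\kappa>0$ such that, for all models near the base point and all $c_1,c_2,d_1,d_2\ge0$,
\begin{equation}\label{eq:kink}
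\Phi\ge\Psi+\kappa d_1(a_1-\theta_1)_+ .
\end{equation}

\subsection{A Degenerate Inequality}
The \textbf{jet} of $\Psi$ is the second order Taylor polynomial of $\Psi(a_1,a_2,0)$ at the base point, in the variables $h_i=a_i-\theta_i$.
Put
\[
A_i=\frac{c_iw^*}{\theta_i^3},\quad B_i=\frac{d_iW^*}{b_i^3},\quad P_i=\frac{\theta_i}{w^*},\quad Q_i=\frac{b_i}{W^*},\quad \Lambda=L+\sum_i\Big(\frac{c_i}{\theta_i}+\frac{d_i}{b_i}\Big).
\]
Note that $0<Q_i<P_i<1$, and that $\Lambda$ is $\partial\Psi/\partial\iota$ at the base point.
The linear part of the jet is $\sum_i(\Lambda-A_i\theta_i-B_ib_i)h_i$.
With $H=h_1+h_2$, its quadratic part is
\[
q(h)=\sum_i\big(A_ih_i(h_i-P_iH)-B_ih_i(h_i-Q_iH)\big).
\]

\begin{lemma}\label{lem:jet}
Every polynomial of degree at most two in $h_1,h_2$ is the jet of exactly one coefficient vector.
\end{lemma}
\begin{proof}
Both spaces have dimension six, so suppose that the jet is zero.
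The coefficient of $h_i^2$ gives $A_i(1-P_i)=B_i(1-Q_i)$.
Since also $\Lambda=A_i\theta_i+B_ib_i$, the numbers $A_i$, $B_i$ and $A_i-B_i$ all have the sign of $\Lambda$.
The coefficient of $h_1h_2$ is $\sum_i(B_iQ_i-A_iP_i)=\sum_i(B_i-A_i)$.
Hence $\Lambda=0$, and all of the coefficients vanish.
\end{proof}

Now take $\Lambda=1$, $B_2=0$ and $A_i=(1-B_ib_i)/\theta_i$, and choose $c_0$ so that the jet is exactly $q$.
The remaining parameter is $B_1$.
At $B_1=0$ we have $q=\sum_ih_i^2/\theta_i-H^2/w^*$, which is positive definite because $\theta_1+\theta_2<w^*$.
At $B_1=1/p_1$ we have $A_1=B_1$, and the coefficient of $h_1^2$ is negative.
Fix the smallest $B_1\in(0,1/p_1)$ for which $q$ is singular, and call the resulting functions $\Phi_0$ and $\Psi_0$.
They have $c_1,c_2,d_1>0$ and $d_2=0$.

The form $q$ is now positive semidefinite of rank one, with a positive coefficient on $h_2^2$.
So there are linear coordinates $(t_1,t_2)$ with
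\[
q=t_1^2,\qquad t_2=-h_1=\theta_1-a_1 .
\]
By lemma \ref{lem:jet}, $d_2$ is a linear function of the jet.
It vanishes at $t_1^2$ and at the positive definite form obtained from $B_1=0$.
It does not vanish on all quadratic forms, as we could have taken $B_2\ne0$ above.
It is therefore nonzero at $t_1t_2$, and we choose the sign of $t_1$ so that
\begin{equation}\label{eq:sign}
\text{the jet }t_1t_2\text{ has }d_2>0 .
\end{equation}

\begin{lemma}\label{lem:global}
If $R$ exceeds an absolute constant, then $\Phi_0>0$ for every model with $(a_1,a_2,\iota)$ different from the base point.
Moreover, the coefficient of $t_2^3$ in the Taylor series of $\Psi_0(a_1,a_2,0)$ is positive.
\end{lemma}
\begin{proof}
In this proof the constants in $O(\cdot)$ are absolute.
Write $z,p,\theta,b,d$ for $a_1,p_1,\theta_1,b_1,d_1$.
Our choices give
\[
\frac{\theta^3}{pw^*}\le c_1\le\frac{\theta^2}{w^*},\qquad c_2=\frac{\theta_2^2}{w^*},\qquad 0<d\le\frac{b^3}{pW^*},\qquad L=1-O(1/R).
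\]
Since $w+W$ is constant, $\Phi_0$ is a constant plus the four nonnegative terms
\[
L(w-m),\qquad c_1\zeta_{y_1}(E_1^-)/\theta_1^-,\qquad c_2\zeta_{y_2}(E_2^-)/\theta_2^-,\qquad d\,\zeta_{y_1}(E_1^0)/b .
\]
In the sorted model at the base point, $\Phi_0=0$ and these terms sum to at most $3p$.
If $z\le p/10$, then lemma \ref{lem:dual} with $\lambda=10m/p$ shows that the second term alone is at least $9p$.
So we may assume that $z\ge p/10$.

Apply \eqref{eq:two} to $y_1$, using for $E_1^0$ the second bound if $z\le\theta$ and the first if $z\ge\theta$.
Apply lemma \ref{lem:dual} to $y_2$ with $\lambda=\min(w/a_2,W/p_2)$.
This gives
\[
\Phi_0\ge c_2\min(w/a_2,W/p_2)+(a_2+\iota)\,\ell(z)+\chi(z),
\]
where $\ell$ and $\chi$ are continuous and, with $c'=c_1+d\theta/b$,
\begin{align*}
\ell&=L+\frac{c_1}z+\frac d{p-z},&\chi&=\text{const}+Lz+\frac{c_1m}z-\frac{d(W_0-p)}{p-z}&&\text{for }z\le\theta,\\
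\ell&=L+\frac{c'}z,&\chi&=\text{const}+Lz+\frac{c'm}z&&\text{for }z\ge\theta.
\end{align*}
In both cases $\ell=1+O(1/R)$.
Let $J(z)=2\sqrt{c_2(m+z)\ell(z)}$.
By the arithmetic-geometric mean inequality, $c_2w/a_2+a_2\ell\ge c_2+J$.
Also $c_2+J\le3p_2<c_2W/p_2$.
Hence
\[
\Phi_0\ge g(z):=c_2+J(z)+\chi(z),
\]
and equality requires $\iota=0$ and one particular value of $a_2$.
For $z\le\theta$ we have $g(z)=\min_{a_2>0}\Psi_0(z,a_2,0)$.
Since the jet of $\Psi_0$ is $t_1^2$, the minimizer at $z=\theta$ is $a_2=\theta_2$, and $g$ and its first two left derivatives vanish at $\theta$.
We must show that $g(z)>0$ for $z\ne\theta$.

For $z\ge\theta$, both $J$ and $\chi$ are convex functions of $\log z$.
By the comparison following \eqref{eq:two}, the right derivative of $g$ at $\theta$ is $(d/b)(W^*/b-w^*/\theta)>0$.
So $g>0$ for $z>\theta$.

On $[p/10,\theta]$ we have $\ell'=O(1/m)$, $\ell''=O(1/(pm))$ and $\ell'''\le6d/(p-z)^4$.
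Therefore
\[
J'''=\frac{J\ell'''}{2\ell}+O\Big(\frac{J}{pm^2}\Big),\qquad
\chi'''=-\frac{6c_1m}{z^4}-\frac{6d(W_0-p)}{(p-z)^4}.
\]
Here $J\le3p_2$, $J/(2\ell)\le W_0-p$ and $c_1m/z^4\ge1/(2p^2)$.
Thus $g'''\le-3/p^2+O(1/m^2)$, which is negative because $m\ge Rp$.
Taylor's theorem at $\theta$ gives $g>0$ on $[p/10,\theta)$.

Finally, for small $t_2>0$ the minimizer defining $g(\theta-t_2)$ has $t_1$ of order at most $t_2^2$.
So the coefficient of $t_2^3$ in $\Psi_0$ equals its coefficient in $g(\theta-t_2)$, which is positive since $g'''<0$.
\end{proof}

\subsection{Perturbing the Inequality}
\begin{proof}[Proof (of theorem \ref{thm:soc})]
Use the scale $\delta_1=e^{-\sqrt2\,T}$, $\delta_2=e^{-T}$, for which $\delta_1=o(\delta_2)$ and $\delta_2^3=o(\delta_1^2)$.
Fix $\gamma>0$, and let $\Phi_T,\Psi_T$ have the coefficient vector whose jet is
\[
\xi^2+\gamma\delta_1^2,\qquad\text{where }\xi=t_1+(\delta_1/\delta_2)t_2-\delta_1 .
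\]
These vectors converge to that of $\Phi_0$.
The jet differs from $t_1^2+2(\delta_1/\delta_2)t_1t_2$ by a polynomial with coefficients $o(\delta_1/\delta_2)$.
By \eqref{eq:sign}, all of $c_1,c_2,d_1,d_2$ are positive for large $T$.

We claim that $\Phi_T\ge0$ on $F'$ for large $T$.
Let $C>0$ be the coefficient of $t_2^3$ from lemma \ref{lem:global}.
Near the base point $\Psi_T$ increases with $\iota$, and at $\iota=0$ it differs from its jet by
\[
(C+o(1))t_2^3+O(|t_1||t|^2+|t|^4),
\]
uniformly in $T$.
When $t_2<0$, the last term of \eqref{eq:kink} is linear in $|t_2|$ and dominates the cubic term.
By Young's inequality, in a small fixed neighborhood of the base point and for large $T$,
\[
\Phi_T\ge\xi^2+\gamma\delta_1^2+\tfrac C2|t_2|^3-O(|t_1|^3).
\]
We also have $|t_1|^3=O(|\xi|^3+\delta_1^3)+o(1)|t_2|^3$.
So the right side is nonnegative, once the neighborhood is small enough and $T$ is large.
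On the models outside this neighborhood, $\Phi_0$ is bounded away from zero by lemma \ref{lem:global} and compactness, and $\Phi_T\to\Phi_0$ uniformly.
This proves the claim.

For small $t_1,t_2>0$, let $\zeta(t)\in F'$ come from the model with coordinates $t$, with $\iota=0$, and with $y_1,y_2$ sorted.
This map is semialgebraic, and
\[
\delta_1^{-2}\Phi_T(\zeta(\delta s))=(s_1+s_2-1)^2+\gamma+O(\delta_2^3/\delta_1^2).
\]
If $K_\pi$ had a $2$-lift then so would $F'$.
By lemma \ref{lem:criterion}, $(s_1+s_2-1)^2$ would be a sum of squares of generalized polynomials with at most two terms.
Each of them would vanish on the open segment $s_1+s_2=1$.
But $\tau^{\alpha_1}(1-\tau)^{\alpha_2}$ is constant only when $\alpha=0$, so each of them would be zero.
This is a contradiction.
\end{proof}

\section{Semidefinite Lifts}\label{sec:sdp}

\subsection{A Quadratic Polynomial}
Let
\begin{align*}
Q&=3(s_1-s_2+1)^2+3(s_4-s_3+1)^2+(s_2-1)^2+(s_3-1)^2+4(s_2-1)(s_3-1),\\
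f&=Q+2s_5(2-s_4)+2s_5^2 .
\end{align*}
Only consecutive variables are multiplied together, which matches the way that treatments will interact below.
The shape of $f$ was suggested by Shaked-Monderer's copositive matrix supported on a fan \cite{sm}.
The next proof is modeled on the argument for the Horn form recalled in \cite[Example 3.4]{bkt}.

\begin{lemma}\label{lem:f}
The polynomial $f$ is nonnegative on $[0,\infty)^5$, and it is not a sum of squares of generalized polynomials.
\end{lemma}
\begin{proof}
Put $A=s_2-1\ge-1$ and $B=s_3-1$.
Since $s_1\ge0$,
\[
Q\ge3(s_4-B)^2+N,\qquad\text{where }N=3A_-^2+A^2+B^2+4AB .
\]
Suppose that $B\le0$.
Then $Q\ge3s_4^2+3B^2+N\ge3s_4^2$, because $3B^2+N$ equals $(A+2B)^2$ if $A\ge0$ and has no negative terms if $A<0$.
Suppose instead that $B>0$.
Then $N\ge B^2$ if $A\ge0$ and $N=(2A+B)^2$ if $A<0$, so $Q\ge3(s_4-B)^2+(B-2)_+^2$.
In both cases $Q\ge\frac34(s_4-2)_+^2$.
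As $f-Q\ge-\frac12(s_4-2)_+^2$, we get $f\ge0$.

Now suppose that $f=\sum_jq_j^2$.
Each $|q_j|$ is $O(1+\sum_is_i)$, so all of its exponents lie in the simplex $\{\alpha\ge0:\sum_i\alpha_i\le1\}$.
(Otherwise, let $\log s$ tend to infinity in a generic direction which separates an exponent from the simplex.)
In particular the identity extends to the closed orthant.

Write $q_j=\sum_\beta q_{j,\beta}(s_1,\dots,s_4)s_5^\beta$, and let $S=\sum_jq_{j,1/2}^2$.
This is a nonnegative generalized polynomial in $s_1,\dots,s_4$, and its exponents again lie in the simplex.
The polynomial $Q$ vanishes on the two segments
\[
C_1:\ (0,\,1-\tau,\,1+2\tau,\,2\tau),\qquad C_2:\ (2\tau,\,1+2\tau,\,1-\tau,\,0),\qquad 0\le\tau\le1 .
\]
At a point of either segment $f=2(2-s_4)s_5+2s_5^2$.
Letting $s_5\to0$ shows that all $q_{j,\beta}$ with $\beta<1/2$ vanish at that point, and that
\begin{equation}\label{eq:S}
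S=2(2-s_4)\qquad\text{on }C_1\cup C_2 .
\end{equation}

The functions $\tau^{\alpha_1}(1-\tau)^{\alpha_2}(1+2\tau)^{\alpha_3}$, for exponents $\alpha$ in distinct classes modulo $\Z^3$, are linearly independent over the polynomials in $\tau$.
Indeed, analytic continuation around $0$, $1$ and $-1/2$ multiplies them by distinct characters of $\Z^3$.
Nonintegral points of the simplex have all coordinates in $[0,1)$, so they lie in distinct nonzero classes.
Hence \eqref{eq:S} forces the restrictions of $S$ to $s_1=0$ and to $s_4=0$ to be affine.

Let $S_0,S_1,\dots,S_4$ be the coefficients of $1,s_1,\dots,s_4$ in $S$.
They are nonnegative, since both affine restrictions are nonnegative on an orthant.
At $(0,0,3,2)$, equation \eqref{eq:S} gives $S_0=S_3=0$.
At $(0,1,1,0)$ it then gives $S_2=4$.
At $(2,3,0,0)$ it gives $4=2S_1+12$, which is impossible.
\end{proof}

\subsection{Squares and Products}
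Let $\pi$ be $R$-graded and $6\le k\le n-5$, where $R$ exceeds a sufficiently large absolute constant.
From here on all models are anchored.
Constants in $O(\cdot)$ may depend on $\pi$ and $k$, but not on the model or on $T$.

For $i\le5$, we intend $y_i$ to have mass close to $\theta_i$ in state $i$, with the rest in state $i+1$.
We measure how far a model is from this pattern by
\[
\tau_i=\mu_{y_i,i}-\theta_i,\qquad \iota_i=\sum_{j>i}\mu_{y_j,i},\qquad \omega_i=\sum_{u>i+1}\mu_{y_i,u},\qquad e_i=\sum_{j<i}(|\tau_j|+\iota_j+\omega_j).
\]
The mass of $y_i$ in states $u<i$ is at most $e_i$.
Let $w_i^*=m_i+\theta_i+b_{i-1}$, where $b_0=0$, and let $\Delta_i=w_i-w_i^*$.
This is an affine function of $\zeta$, and $|\Delta_i|\le\rho$.
In state $i$, the treatment $y_{i-1}$ has mass $b_{i-1}+O(e_i)$, and each $y_j$ with $j<i-1$ has mass at most $\omega_j$.
Thus
\begin{equation}\label{eq:Delta}
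\Delta_i=\tau_i+\iota_i+O(e_i).
\end{equation}

We next define affine functions which imitate $\tau_i^2$ and $-\tau_i\tau_{i+1}$.
Let $M_i=w_i^*-\theta_i$.
For $i\le5$, put
\[
G_i=\frac{\theta_i^3}{M_i}\left(\frac{\zeta_{y_i}(E)}{\pi(y_i,E)}-\frac{w_i^*}{\theta_i}\right)+\theta_i\Delta_i,
\qquad\text{where }E=\begin{cases}E_i^-&\text{if }i\le2,\\ E_i^0&\text{if }i\ge3.\end{cases}
\]
For $i\le4$ and $E\in\{E_i^0,E_i^+\}$, with $\varphi=\pi(y_i,E)$, put
\[
H_i(E)=\frac{b_i^2}{p_i-\varphi}\left(\zeta_{y_i}(E)-w_i-\frac{\varphi-\theta_i}{b_i}w_{i+1}\right)+w_{i+1}^*\Delta_i .
\]
Let $H_i=\frac12\big(H_i(E_i^0)+H_i(E_i^+)\big)$ for $i=1,2$, and let $H_i=H_i(E_i^+)$ for $i=3,4$.

In the next two proofs we drop the index $i$ from $y,p,\theta,b,M,\tau,\iota,\omega,e$, and we write $a=\mu_{y_i,i}=\theta+\tau$.
We use \eqref{eq:graded}, the bound $\theta\ge p/2$, and the fact that $w_i$, $w_i^*$ and $M$ lie in $[m_i,2m_i]$.

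\begin{lemma}\label{lem:G}
For every anchored model and every $i\le5$,
\[
G_i\ge\Big(1-\frac{(\tau_i)_+}{\theta_i}\Big)\tau_i^2+\theta_i\iota_i+1_{i\ge3}\,\frac R{25}\,p_i(\tau_i)_--O(e_i).
\]
\end{lemma}
\begin{proof}
Let $\varphi=\pi(y,E)$ and $\bar\lambda=Rm_i/p$.
For $0\le\lambda\le\bar\lambda$, the terms with $u>i$ in lemma \ref{lem:dual} vanish, and those with $u<i$ are $O(e)$.
By \eqref{eq:Delta} we have $w_i\ge M+a-O(e)$, so
\begin{equation}\label{eq:G}
\zeta_y(E)\ge\lambda\varphi-(\lambda a-M-a)_+-O(e).
\end{equation}

First suppose that $\bar\lambda a\le M+a$.
Taking $\lambda=\bar\lambda$ and using $\tau\ge-\theta$, we obtain
\[
G_i\ge\frac{\theta^3\bar\lambda}M-\frac{\theta^2w_i^*}M-\theta^2+\theta\iota-O(e)\ge\Big(\frac R{16}-3\Big)p^2+\theta\iota-O(e).
\]
This suffices, since $|\tau|\le p$.

Now suppose that $\bar\lambda a>M+a$.
Taking $\lambda=1+M/a$ in \eqref{eq:G} gives
\[
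G_i\ge\theta^3\Big(\frac1a-\frac1\theta\Big)+\theta\tau+\theta\iota-O(e)=\frac\theta a\tau^2+\theta\iota-O(e).
\]
As $\theta/a\ge1-\tau_+/\theta$, this suffices unless $i\ge3$ and $\tau<0$.
In that case $\varphi=\theta$, and taking $\lambda=\bar\lambda$ gives $\zeta_y(E)\ge w_i^*+(\bar\lambda-1)|\tau|-O(e)$.
Then
\[
G_i\ge\Big(\frac{\theta^2(\bar\lambda-1)}M-\theta\Big)|\tau|+\theta\iota-O(e)\ge\Big(\frac R8-2\Big)p|\tau|+\theta\iota-O(e),
\]
which again suffices.
\end{proof}

\begin{lemma}\label{lem:H}
There is $\kappa>0$, depending on $\pi$ and $k$, such that every anchored model satisfies
\begin{align*}
H_i&\ge(\tau_i)_-(\tau_{i+1}+\iota_{i+1})+\kappa(\tau_i)_++\kappa\omega_i-O(\tau_i^2+\iota_i+e_i)&&\text{for }i=1,2,\\
H_i&\ge-\tau_i(\tau_{i+1}+\iota_{i+1})+\kappa\omega_i-O(\tau_i^2+\iota_i+e_i)&&\text{for }i=3,4.
\end{align*}
\end{lemma}
\begin{proof}
All of the quantities involved are bounded, and the error includes $\tau^2$.
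So we may assume that $|\tau|$ is small enough that $a\ge p/2$ and $\theta^+-a\ge(\theta^+-\theta)/2$.
For $\omega'\in\{0,\omega\}$, apply lemma \ref{lem:dual} with
\[
\lambda=\frac{w_{i+1}}{p-a}\Big(1+\frac{\omega'}{p-a}\Big).
\]
The term $u=i+1$ vanishes because $\mu_{y,i+1}\le p-a-\omega$.
The terms $u>i+1$ vanish because $\lambda\omega\le2w_{i+1}\le w_u$.
The terms $u<i$ are $O(e)$, and $\lambda a\ge w_i$.
So an event of mass $\varphi$ satisfies
\[
\zeta_y(E)\ge w_i+\lambda(\varphi-a)-O(e).
\]
We also have the expansion
\begin{equation}\label{eq:expand}
\frac{\varphi-a}{p-a}=\frac{\varphi-\theta}b-\frac{p-\varphi}{b^2}\,\tau+O(\tau^2).
\end{equation}
Take $\omega'=\omega$ for $E_i^+$ and $\omega'=0$ for $E_i^0$.
Using \eqref{eq:Delta}, we find that for some $\kappa'>0$, up to errors $O(\tau^2+\iota+e)$,
\[
H_i(E_i^+)\ge-\tau\Delta_{i+1}+\kappa'\omega,\qquad H_i(E_i^0)\ge-\tau\Delta_{i+1}.
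\]

When $\tau>0$ we need a better bound for $E_i^0$.
Lemma \ref{lem:dual} with $\lambda=w_i/a\le Rm_i/p$ gives $\zeta_y(E_i^0)\ge w_i-w_i\tau/a-O(e)$.
Up to the same errors, $H_i(E_i^0)\ge(w_{i+1}^*-2m_i)\tau$, and so
\[
H_i(E_i^0)+H_i(E_i^+)\ge(w_{i+1}^*-2m_i-\rho)\tau+\kappa'\omega .
\]
The coefficient of $\tau$ is positive by \eqref{eq:graded}.

This proves the lemma with $\Delta_{i+1}$ in place of $\tau_{i+1}+\iota_{i+1}$.
By \eqref{eq:Delta}, the replacement costs $O(|\tau|e_{i+1})=O(\tau^2+\iota+e+|\tau|\omega)$.
As $\omega\le1$, the term $O(|\tau|\omega)$ is at most $\kappa\omega/2+O(\tau^2)$, so it suffices to halve $\kappa$.
\end{proof}

\subsection{The Valid Inequalities}
\begin{proof}[Proof (of theorem \ref{thm:sdp})]
Let $\sigma=(-1,-1,1,1,1)$, $d=(3,4,4,3,2)$ and $c=(6,4,6,2)$.
For suitable constants $f_0,\dots,f_5$,
\[
f=f_0+\sum_{i\le5}f_is_i+\sum_{i\le5}d_is_i^2-\sum_{i\le4}c_i\sigma_i\sigma_{i+1}s_is_{i+1}.
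\]
Use the scale $\delta_i=\exp(-T^{6-i})$, for which $\delta_i=o(\delta_{i+1}^2)$.
Fix $\gamma>0$ and define the affine function
\[
\Phi_T=\gamma+f_0+\sum_{i\le5}f_i\sigma_i\frac{\Delta_i}{\delta_i}+\sum_{i\le5}d_i\frac{G_i}{\delta_i^2}+\sum_{i\le4}c_i\frac{H_i}{\delta_i\delta_{i+1}} .
\]

\emph{Convergence.}
For small $t\in(0,\infty)^5$, consider the anchored model in which, for $i\le5$, the treatment $y_i$ is sorted between states $i$ and $i+1$ with $\tau_i=\sigma_it_i$.
Put all later $y_j$ in state $6$.
This gives a semialgebraic map $t\mapsto\zeta(t)\in F$.
With $\tau_0=0$, equations \eqref{eq:sorted} and \eqref{eq:expand} give
\[
\Delta_i=\tau_i-\tau_{i-1},\qquad G_i=\tau_i^2+O(|\tau_i|^3+|\tau_{i-1}|),\qquad H_i=-\tau_i\tau_{i+1}+O(\tau_i^2+|\tau_{i-1}|).
\]
Hence $\Phi_T(\zeta(\delta s))\to f(s)+\gamma$ for every $s\in(0,\infty)^5$.

\emph{A lower bound.}
Now take an arbitrary anchored model.
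Put $s_i=\sigma_i\tau_i/\delta_i$, which may have either sign, and put $v_i=\iota_i/\delta_i$ and $\eta_i=(\tau_i)_+/\theta_i$.
Collect the penalty terms of lemmas \ref{lem:G} and \ref{lem:H} into
\[
P=\sum_{i\le5}\frac{\theta_i\iota_i}{\delta_i^2}+\frac R{25}\sum_{i=3}^5\frac{p_i(\tau_i)_-}{\delta_i^2}+\kappa\sum_{i\le2}\frac{(\tau_i)_+}{\delta_i\delta_{i+1}}+\kappa\sum_{i\le4}\frac{\omega_i}{\delta_i\delta_{i+1}} .
\]
As $c_i,d_i\ge2$, these terms contribute at least $2P$ to $\Phi_T$.

The errors from \eqref{eq:Delta} and the two lemmas are bounded by multiples of
\[
\frac{\iota_i}{\delta_i},\qquad\frac{\tau_i^2+\iota_i}{\delta_i\delta_{i+1}},\qquad\frac{e_i}{\delta_i^2}=\sum_{j<i}\frac{\delta_j|s_j|+\iota_j+\omega_j}{\delta_i^2}.
\]
Since $\delta_j=o(\delta_i^2)$ for $j<i$, each of these is $o(1)(1+|s|^2+P)$, uniformly over models.
So for large $T$,
\begin{equation}\label{eq:main}
\Phi_T\ge\gamma+f_0+\sum_if_is_i+\sum_id_i(1-\eta_i)s_i^2+C+P-o(1)(1+|s|^2),
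\end{equation}
where
\[
C=6(s_1)_+(v_2-s_2)+4(s_2)_+(s_3+v_3)-6s_3(s_4+v_4)-2s_4(s_5+v_5).
\]

\emph{Large $s$.}
We have
\[
C\ge-\big(6|s_1s_2|+6|s_3s_4|+2|s_4s_5|\big)-\big(4|s_2|(s_3)_-+6|s_3|v_4+2|s_4|v_5\big).
\]
The matrices
\[
\begin{pmatrix}3&-3\\-3&4\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}4&-3&0\\-3&3&-1\\0&-1&2\end{pmatrix}
\]
have all eigenvalues greater than $1/10$, as one checks from leading principal minors.
So $\sum_id_is_i^2$ exceeds the first bracket by at least $|s|^2/10$.

Next, $\iota_i\le p_i/R$ and $|\tau_3|\le p_3$, so $P\ge\frac R{25}\big((s_3)_-^2+v_4^2+v_5^2\big)$.
By the arithmetic-geometric mean inequality, the second bracket is at most $P/2+450|s|^2/R$.
Finally, $\eta_i\le b_i/\theta_i\le2/R$.
If $R$ exceeds an absolute constant, it follows that for large $T$,
\begin{equation}\label{eq:coercive}
\Phi_T\ge\frac{|s|^2}{20}+\frac P2-O(1+|s|).
\end{equation}

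\emph{Bounded $s$.}
Suppose that for infinitely many $T$ some anchored model has $\Phi_T<0$.
By \eqref{eq:coercive}, both $s$ and $P$ are bounded along this sequence of models.
When $P$ is written in terms of $v_i$ and $(s_i)_-$, each of these ten quantities has a coefficient tending to infinity.
So all of them tend to zero, and so does each $\eta_i\le\delta_i|s_i|/\theta_i$.
Along a subsequence, $s$ converges to some $\bar s\in[0,\infty)^5$.
Then \eqref{eq:main} and lemma \ref{lem:f} give
\[
\liminf\Phi_T\ge\gamma+f(\bar s)>0,
\]
a contradiction.
Hence $\Phi_T\ge0$ on $F$ for all large $T$.

If $K_\pi$ were a spectrahedral shadow then $F$ would be one too.
Lemma \ref{lem:criterion} would then write $f$ as a sum of squares of generalized polynomials, contradicting lemma \ref{lem:f}.
\end{proof}

\end{document}
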